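# A Short Convergence Proof for Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem of Khanh, Luong, Mordukhovich and Tran [2024]. The theorem concerns gradient descent with absolute errors, and it covers Sharpness-Aware Minimization (SAM) and its normalized variants. The only auxiliary result we need is that a sequence which is bounded below and has summable increases converges. Applied to the function values, the squared gradient norms, and a truncated distance to an accumulation point, this fact yields the three assertions of the theorem under weaker hypotheses than the original ones. The same method gives the companion theorems on convex objectives and on relative errors.

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable and possibly nonconvex. With stepsizes $t_k$ and perturbation radii $\rho_k$, *Sharpness-Aware Minimization* [Foret et al., 2021] generates the iterates

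$$x^{k+1}=x^k-t_k\nabla f\Big(x^k+\rho_k\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|}\Big). \tag{2}$$

Khanh et al. [2024] treat (2) as an inexact gradient descent (IGD) method. Their main result, Theorem 3.3, shows that the gradients tend to zero, the function values converge, and, under the Kurdyka–Łojasiewicz (KL) property, the iterates converge.

### 1.1 Difficulties due to nonmonotone function values

Since the stepsizes vanish and $f(x^k)$ may increase, the original proof has to deal with three obstacles.

1. The bound $\sum t_k\|\nabla f(x^k)\|^2<\infty$ alone gives only a subsequence of vanishing gradients. A separate "three sequences lemma", proved by a level-crossing argument, supplies the full limit.

2. The KL inequality concerns the objective gap, whereas the decreasing quantity is the gap plus a tail of errors. To connect them, the gap is assumed to be eventually positive, and the desingularizing function $\varphi$ is assumed to be *quasi-additive*:
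$$\frac{C}{\varphi'(r+s)}\le\frac1{\varphi'(r)}+\frac1{\varphi'(s)}\quad\text{for some } C>0. \tag{3}$$

3. The KL inequality is local. An induction is used to keep the iterates inside a ball where it holds.

### 1.2 Our Contributions

**Convergence of SAM and normalized variants.** We prove Theorem 3.1, which contains the whole of Khanh et al. [2024, Theorem 3.3]. The complete argument consists of Lemma A.1 and Appendix B.1. Table 1 shows what replaces each of the devices above.

| Task | Khanh et al. [2024] | This paper |
|---|---|---|
| $\nabla f(x^k)\to0$ | three sequences lemma | square the Lipschitz estimate |
| Bounding a step near $\bar x$ | condition (3), a sign condition, AM–GM and absorption | evaluate $\varphi$ at the *mean* of gap and tail |
| $x^k\to\bar x$ | induction trapping the iterates | truncate the distance to $\bar x$ |

*Table 1: Ingredients of the two proofs.*

**Convex objectives and unnormalized variants.** Theorems 3.5 and 4.1 recover Theorems 3.2 and 4.1 of Khanh et al. [2024] by the same method. In the convex case, their lower limit of the gradient norms becomes a full limit. Neither result is needed for the main proof.

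### 1.3 Related Works

**KL analysis without descent.** Adding a tail of errors to the objective is an established technique. See Chill and Jendoubi [2003] for evolution equations and Li et al. [2023] for random reshuffling. Khanh et al. [2024] take (3) from the latter paper, and it appears again in Zhou et al. [2024] and Huang et al. [2026]. The framework of Qiu et al. [2024] is restricted to power functions $\varphi$ and a two-sided KL inequality.

The closest work is Mordukhovich and Pérez-Aros [2026], on inexact proximal random reshuffling. They already dispense with both (3) and the sign condition, so we do not claim these removals as new. They obtain stationarity through an imported subsequence lemma. As they describe their KL argument, it partitions the indices according to whether the corrected gap or the error tail dominates, and it controls the second class by a weighted summability condition. Our proof needs no subsequence lemma, and one chain of inequalities covers all late iterates near $\bar x$. Their setting permits nonsmooth regularizers, but it assumes $\sum t_k^3<\infty$ and an objective bounded below. Thus their theorem, as stated, does not contain the one proved here.

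**Sources of the elementary tools.** Lemma A.1 is a deterministic case of Robbins and Siegmund [1971]. Gradient convergence in the presence of errors is studied by Bertsekas and Tsitsiklis [2000]. The idea of showing that the squared gradient norm has summable increases appears in Bottou [1998], under higher-order smoothness. Our descent estimate is standard; see, e.g., Adly and Le [2026, Lemma 1]. Telescoping $\varphi$ is the usual KL argument [Absil et al., 2005; Attouch et al., 2010]. Bounding a mean by its largest term is familiar from KL rules for separable sums; compare Wang and Wang [2021]. We do not know of an earlier use of a truncated distance in place of the trapping induction.

## 2 Preliminaries

The norm on $\mathbb R^n$ is Euclidean. We write $f\in\mathcal C^{1,L}$ when $\nabla f$ is Lipschitz continuous with constant $L>0$. Every such function satisfies the *descent condition* [Bertsekas, 2016, Appendix A]

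$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\quad\text{for all } x,y\in\mathbb R^n. \tag{4}$$

**Definition 2.1** (KL property [Attouch et al., 2010]). Let $\eta\in(0,\infty]$. A *desingularizing function* is a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ and a positive continuous derivative on $(0,\eta)$. A smooth function $f$ has the *KL property* at $\bar x$ with $\varphi$ if there is $R>0$ such that

$$\varphi'\big(f(x)-f(\bar x)\big)\,\|\nabla f(x)\|\ge1\quad\text{whenever } \|x-\bar x\|<R \text{ and } 0<f(x)-f(\bar x)<\eta. \tag{5}$$

By concavity, $1/\varphi'$ is nondecreasing, and

$$\varphi'(s)(s-r)\le\varphi(s)-\varphi(r)\quad\text{for } s\in(0,\eta),\ r\in[0,s]. \tag{6}$$

A series involving $\varphi'$ is understood to start at an index beyond which all its terms are defined.

## 3 SAM and normalized variants

### 3.1 Nonconvex case

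We work with the following scheme of Khanh et al. [2024].

> **Algorithm 1** (IGD)
>
> *Step 0.* Fix $x^1\in\mathbb R^n$, stepsizes $t_k>0$, and error bounds $\varepsilon_k>0$.
>
> *Step 1.* For $k\ge1$, take any $g^k$ with $\|g^k-\nabla f(x^k)\|\le\varepsilon_k$ and put $x^{k+1}=x^k-t_kg^k$.

**Theorem 3.1.** *Apply Algorithm 1 to $f\in\mathcal C^{1,L}$ with*

$$\sum_{k=1}^\infty t_k=\infty,\qquad Lt_k\le\tfrac12\ \text{ for large } k,\qquad \sum_{k=1}^\infty t_k\varepsilon_k^2<\infty. \tag{7}$$

*Suppose that $\inf_k f(x^k)>-\infty$, and put $u_k:=\frac12\sum_{i\ge k}t_i\varepsilon_i^2$. Then:*

**(i)** *$\nabla f(x^k)\to0$. In particular, all accumulation points of $\{x^k\}$ are stationary.*

**(ii)** *$\{f(x^k)\}$ converges, and its limit equals $f(\bar x)$ for every accumulation point $\bar x$.*

**(iii)** *If $f$ has the KL property at an accumulation point $\bar x$ with a function $\varphi$ such that*

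$$\sum_k\frac{t_k}{\varphi'(u_k)}<\infty, \tag{8}$$

*then $x^k\to\bar x$ and $\sum_k\|x^{k+1}-x^k\|<\infty$.*

The proof is in Appendix B.1.

**Remark 3.2** (the original theorem). In place of (7), Khanh et al. [2024, Theorem 3.3] assume

$$\sum_k t_k=\infty,\qquad t_k\downarrow0,\qquad\sum_k t_k\varepsilon_k<\infty,\qquad\limsup_k\varepsilon_k<2.$$

For large $k$ these give $Lt_k\le\frac12$ and $u_k\le\sum_{i\ge k}t_i\varepsilon_i<\infty$, so (7) holds. For (iii) they assume

$$\sum_k t_k\Big[\varphi'\Big(\sum_{i\ge k}t_i\varepsilon_i\Big)\Big]^{-1}<\infty.$$

(Their statement prints the inner summand with index $k$. Their proof uses the form above.) This implies (8), because $1/\varphi'$ is nondecreasing.

Their two further hypotheses, namely (3) and $f(x^k)>f(\bar x)$ for large $k$, are not needed. Their closing assertion for a global minimizer $\bar x$ is that either $f(x^k)=f(\bar x)$ for some $k$ or $x^k\to\bar x$. By (iii), the second alternative always holds.

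Since $\varphi$ need not satisfy (3), we are free to enlarge it to suit the errors. This gives the next statement, proved in Appendix B.2.

**Corollary 3.3.** *If $\{\varepsilon_k\}$ is nonincreasing and $\sum_k t_k\varepsilon_k<\infty$, then Theorem 3.1(iii) holds without condition (8).*

The summability assumption here cannot be dropped. If $f\equiv0$ on $\mathbb R$, every step of length at most $t_k\varepsilon_k$ is admissible. When $\sum_k t_k\varepsilon_k=\infty$, the iterates can therefore travel between $0$ and $1$ forever.

The methods SAM, RSAM [Liu et al., 2022], VaSSO [Li and Giannakis, 2023] and F-SAM [Li et al., 2024] differ only in the choice of $d^k$ below. The result includes Khanh et al. [2024, Corollary 3.5].

**Corollary 3.4.** *Theorem 3.1 and Corollary 3.3 apply, with $\varepsilon_k=L\rho_k$, to every iteration*

$$x^{k+1}=x^k-t_k\nabla f\Big(x^k+\rho_k\frac{d^k}{\|d^k\|}\Big),\qquad t_k,\rho_k>0,\quad d^k\ne0.$$

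Indeed, the gradient is evaluated at distance $\rho_k$ from $x^k$, so it differs from $\nabla f(x^k)$ by at most $L\rho_k$.

### 3.2 Convex case

For convex functions the radii need only be bounded. The next result is Khanh et al. [2024, Theorem 3.2], with a limit replacing their lower limit in (i).

**Theorem 3.5.** *Let $f\in\mathcal C^{1,L}$ be convex. Let $\{x^k\}$ follow (2) with $\nabla f(x^k)\neq0$ and $t_k,\rho_k\ge0$ for all $k$. Suppose that*

$$\sum_k t_k=\infty,\qquad\sum_k t_k^2<\infty,\qquad\rho:=\sup_k\rho_k<\infty,\qquad\inf_kf(x^k)>-\infty.$$

*Then:*

**(i)** *$\nabla f(x^k)\to0$.*

**(ii)** *If some level set $\{f\le\alpha\}$ is nonempty and bounded, then $\{x^k\}$ is bounded, its accumulation points minimize $f$, and $f(x^k)\to\min f$. If the minimizer is also unique, the iterates converge to it.*

The proof is in Appendix B.3.

## 4 USAM and unnormalized variants

With relative errors the function values eventually decrease, and no error tail is needed. The following is Khanh et al. [2024, Theorem 4.1]. For $q>1/2$, the rates below imply those stated there.

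**Theorem 4.1.** *Let a smooth function $f$ satisfy (4). Let $x^{k+1}=x^k-t_kg^k$, where $t_k\ge0$ and $\|g^k-\nabla f(x^k)\|\le\nu\|\nabla f(x^k)\|$ with $\nu\in[0,1)$. Suppose that $\sum_kt_k=\infty$ and that, for some $\delta>0$,*

$$L(1+\nu)^2t_k\le2-2\nu-\delta\quad\text{for large } k.$$

*Unless $f(x^k)\to-\infty$, the following hold.*

**(i)** *All accumulation points of $\{x^k\}$ are stationary.*

**(ii)** *For every accumulation point $\bar x$, the values $f(x^k)$ are eventually nonincreasing and tend to $f(\bar x)$.*

**(iii)** *If $f\in\mathcal C^{1,L}$, then $\nabla f(x^k)\to0$.*

**(iv)** *If $f$ has the KL property at an accumulation point $\bar x$, then $x^k\to\bar x$.*

**(v)** *In (iv), let $\liminf_kt_k>0$ and $\varphi(s)=Ms^{1-q}$ with $M>0$. If $q=1/2$, then $\|x^k-\bar x\|$, $\|\nabla f(x^k)\|$ and $f(x^k)-f(\bar x)$ are $O(\theta^k)$ for some $\theta\in(0,1)$. If $q\in(1/2,1)$, they are, respectively,*

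$$O\big(k^{-\frac{1-q}{2q-1}}\big),\qquad O\big(k^{-\frac1{4q-2}}\big),\qquad O\big(k^{-\frac1{2q-1}}\big).$$

The proof is in Appendix B.4.

**Remark 4.2.** If $f\in\mathcal C^{1,L}$ and $0\le\rho_k\le\nu/L$, the theorem applies to $g^k=\nabla f(x^k\pm\rho_k\nabla f(x^k))$. These choices give USAM [Andriushchenko and Flammarion, 2022] and the extragradient method.

Khanh et al. [2024, Theorem 4.2] state this consequence under (4) alone, which is not sufficient. The function $f(x)=-x^2/(2\rho)$ satisfies (4) for every $L>0$, yet USAM with radius $\rho$ leaves every point fixed.

## 5 Discussion

### 5.1 Conclusion

The three assertions of the main theorem have a common cause. Each of the sequences $f(x^k)$, $\|\nabla f(x^k)\|^2$ and $\min\{\|x^k-\bar x\|,R\}$ is bounded below and has summable increases. Working with these sequences removes both the crossing argument and the trapping induction.

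### 5.2 Limitations

The analysis is deterministic and does not include momentum. Like the original, it does not cover constant radii for normalized SAM on nonconvex functions. Our comparison with the KL argument of Mordukhovich and Pérez-Aros [2026] rests on the account of it in their introduction. Their summability condition is also independent of $\varphi$, and we claim no priority over them for Corollary 3.3.

## A Auxiliary Result

**Lemma A.1.** *Let $\{z_k\}$ be bounded below, and let $z_{k+1}\le z_k-\alpha_k+\beta_k$ for large $k$, where $\alpha_k,\beta_k\ge0$ and $\sum_k\beta_k<\infty$. Then $\{z_k\}$ converges and $\sum_k\alpha_k<\infty$.*

*Proof.* The sequence $z_k+\sum_{i\ge k}\beta_i$ is bounded below and, for large $k$, drops by at least $\alpha_k$ at step $k$. Hence it converges and $\sum_k\alpha_k<\infty$, while the added tail tends to $0$. ∎

## B Proofs of the Convergence Results

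### B.1 Proof of Theorem 3.1

Throughout, $k$ is sufficiently large. Put $m_k:=\max\{\|\nabla f(x^k)\|,\|g^k\|\}$, so that $\|x^{k+1}-x^k\|\le t_km_k$.

**Step 1: function values.** By (4), the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, and $Lt_k\le\frac12$,

$$\begin{aligned}f(x^{k+1})&\le f(x^k)-\frac{t_k}2\Big(\|\nabla f(x^k)\|^2+(1-Lt_k)\|g^k\|^2-\varepsilon_k^2\Big)\\&\le f(x^k)-\tfrac14t_km_k^2+(u_k-u_{k+1}).\end{aligned}\tag{9}$$

By Lemma A.1, $\{f(x^k)\}$ converges and $\sum_kt_km_k^2<\infty$. Continuity of $f$ gives (ii).

**Step 2: gradients.** Since $\nabla f$ is Lipschitz continuous,

$$\|\nabla f(x^{k+1})\|^2\le\big(\|\nabla f(x^k)\|+Lt_km_k\big)^2\le\|\nabla f(x^k)\|^2+3Lt_km_k^2.$$

By Lemma A.1, $\{\|\nabla f(x^k)\|^2\}$ converges. Its limit is $0$, because $\sum_kt_km_k^2<\infty=\sum_kt_k$. This gives (i).

**Step 3: iterates.** Take $R$ and $\eta$ from (5), and put

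$$r_k:=f(x^k)-f(\bar x),\qquad v_k:=\frac{r_k+u_k}2,\qquad b_k:=\frac1{\varphi'(u_k)}.$$

Both $r_k$ and $u_k>0$ tend to $0$, so $\max\{r_k,u_k\}\in(0,\eta)$. Estimate (9) reads

$$t_km_k^2\le8(v_k-v_{k+1}), \tag{10}$$

and hence $v_k\downarrow0$. If $v_k=0$ for some large $k$, then (10) shows that the iterates are eventually constant, and (iii) holds. So assume $v_k>0$.

Whenever $\|x^k-\bar x\|<R$, we have

$$\frac1{\varphi'(v_k)}\le\frac1{\varphi'(\max\{r_k,u_k\})}\le m_k+b_k. \tag{11}$$

The first inequality holds because $1/\varphi'$ is nondecreasing. The middle term equals $b_k$ if the maximum is $u_k$, and it is at most $m_k$ by (5) if the maximum is $r_k$. For these $k$, it follows from (10), (11) and (6) that

$$t_k(m_k-b_k)\le\frac{t_km_k^2}{m_k+b_k}\le8\varphi'(v_k)(v_k-v_{k+1})\le8\big(\varphi(v_k)-\varphi(v_{k+1})\big).$$

We have thus shown that

$$\|x^k-\bar x\|<R\quad\Longrightarrow\quad\|x^{k+1}-x^k\|\le\beta_k:=t_kb_k+8\big(\varphi(v_k)-\varphi(v_{k+1})\big). \tag{12}$$

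Here $\beta_k\ge0$ for all large $k$, and $\sum_k\beta_k<\infty$ by (8) and telescoping.

Now let $z_k:=\min\{\|x^k-\bar x\|,R\}$. Then $z_{k+1}\le z_k+\beta_k$ for *every* large $k$: this follows from (12) if $z_k<R$, and it is trivial if $z_k=R$. By Lemma A.1, $\{z_k\}$ converges. Its limit is $0$, because $\bar x$ is an accumulation point. Therefore $x^k\to\bar x$, and (12) gives $\sum_k\|x^{k+1}-x^k\|<\infty$. ∎

### B.2 Proof of Corollary 3.3

The sequence $\{u_k\}$ decreases strictly to $0$. Define $h$ on $(0,\infty)$ by $h(u_{k+1}):=1/\varepsilon_k$ for $k\ge1$, affine between consecutive nodes and constant on $[u_2,\infty)$. Then $h$ is positive, continuous and nonincreasing, and

$$\int_0^{u_1}h\le\sum_{k\ge1}\frac{u_k-u_{k+1}}{\varepsilon_k}=\frac12\sum_{k\ge1}t_k\varepsilon_k<\infty.$$

Hence $\psi(s):=\varphi(s)+\int_0^sh$ is a desingularizing function. It satisfies (5), since $\psi'\ge\varphi'$. It also satisfies (8), since $\psi'\ge h$ gives

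$$\sum_k\frac{t_k}{\psi'(u_k)}\le\sum_{k\ge2}\big(t_k\varepsilon_k+t_k(\varepsilon_{k-1}-\varepsilon_k)\big)\le\sum_{k\ge2}t_k\varepsilon_k+\varepsilon_1\sup_kt_k<\infty.$$

Apply Theorem 3.1(iii) with $\psi$. ∎

### B.3 Proof of Theorem 3.5

Write (2) as $x^{k+1}=x^k-t_kg^k$ and put $a_k:=\|\nabla f(x^k)\|$. Monotonicity of $\nabla f$ gives $\langle g^k,\nabla f(x^k)\rangle\ge a_k^2$, and Lipschitz continuity gives $\|g^k\|\le a_k+L\rho$. Once $Lt_k\le\frac12$, condition (4) yields

$$f(x^{k+1})\le f(x^k)-t_ka_k^2+Lt_k^2(a_k^2+L^2\rho^2)\le f(x^k)-\tfrac12t_ka_k^2+L^3\rho^2t_k^2.$$

By Lemma A.1, $\{f(x^k)\}$ converges and $\sum_kt_ka_k^2<\infty$.

Put $z_k:=\min\{a_k,1\}$ and $c:=L(1+L\rho)$. Then $z_{k+1}\le z_k+ct_k$. This is trivial if $z_k=1$, and otherwise it follows from $a_{k+1}\le a_k+Lt_k\|g^k\|$. Cubing gives

$$z_{k+1}^3\le z_k^3+3ct_ka_k^2+3c^2t_k^2+c^3t_k^3.$$

By Lemma A.1, $\{z_k^3\}$ converges. Its limit is $0$, because $\sum_kt_ka_k^2<\infty=\sum_kt_k$. This proves (i).

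If a finite convex function has one nonempty bounded level set, then all its level sets are bounded [Rockafellar, 1970, Corollary 8.7.1]. So in (ii), convergence of $\{f(x^k)\}$ makes $\{x^k\}$ bounded. Its accumulation points are stationary by (i), hence minimizers, and so $f(x^k)\to\min f$. If the minimizer is unique, the bounded sequence has a single accumulation point and converges to it. ∎

### B.4 Proof of Theorem 4.1

Keep the notation $m_k$ and $r_k$ of Appendix B.1, and let $k$ be large. We have $\langle g^k,\nabla f(x^k)\rangle\ge(1-\nu)\|\nabla f(x^k)\|^2$ and $m_k\le(1+\nu)\|\nabla f(x^k)\|$. Thus (4) gives

$$f(x^k)-f(x^{k+1})\ge\frac{t_k}2\big(2-2\nu-L(1+\nu)^2t_k\big)\|\nabla f(x^k)\|^2\ge\frac\delta8t_km_k^2. \tag{13}$$

Unless $f(x^k)\to-\infty$, this proves (ii) and $\sum_kt_km_k^2<\infty$. Since $Lt_k\le2$, Step 2 of Appendix B.1 applies with $4$ in place of $3$ and proves (iii).

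For (iv), if $r_k=0$ for some large $k$, then the iterates are eventually constant by (13). Otherwise $r_k>0$, and whenever $\|x^k-\bar x\|<R$ we obtain from (5), (13) and (6) that

$$\|x^{k+1}-x^k\|\le\varphi'(r_k)\,t_km_k^2\le\frac8\delta\big(\varphi(r_k)-\varphi(r_{k+1})\big). \tag{14}$$

The last paragraph of Appendix B.1, with (14) in place of (12), gives $x^k\to\bar x$.

For (i), suppose that an accumulation point $\bar x$ is not stationary. Then (5) holds with a linear $\varphi$, so $x^k\to\bar x$ by (iv). Hence $\liminf_km_k>0$, which contradicts $\sum_kt_km_k^2<\infty=\sum_kt_k$.

For (v), we use the standard rate argument; compare Attouch and Bolte [2009]. The bounds are trivial for an eventually constant sequence, so let $r_k>0$. Summing (14) gives $\|x^k-\bar x\|=O(r_k^{1-q})$, and (13) gives $\|\nabla f(x^k)\|=O(r_k^{1/2})$. It remains to bound $r_k$.

By (13) and (5), $r_k-r_{k+1}\ge cr_k^{2q}$ for some $c>0$. If $q=1/2$, then $r_k$ decays geometrically. If $q>1/2$, convexity of $s\mapsto s^{1-2q}$ yields

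$$r_{k+1}^{1-2q}-r_k^{1-2q}\ge(2q-1)r_k^{-2q}(r_k-r_{k+1})\ge(2q-1)c,$$

and therefore $r_k=O(k^{-1/(2q-1)})$. ∎
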